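# Identifying Deep Reward Mappings from Optimal Decisions in Contextual MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inverse reinforcement learning in contextual Markov decision processes when the expert is exactly optimal and the reward is a deep network of the context. The problem is commonly regarded as ill-posed. We show that it is generically well-posed. (1) Suppose a generic tanh network maps contexts to the coefficients of $k$ reward features, and the expert uses $k+1$ more state-action pairs than there are states. Then its decisions determine the mapping up to one positive constant, among all networks of no greater depth and of any width. (2) In any such architecture with bounded weights, every nonzero network that fits $N$ demonstrations recovers the mapping at the rate $O(\log N/N)$, even outside the observed range of contexts. (3) When decision boundaries cross, they also determine the discount factor, with no parametric assumption on the reward. With enough crossings, we describe exactly what is determined when the dynamics are unknown too. The main tool is a result of independent interest: a generic deep tanh network is determined, up to scale, by any small piece of its decision boundary.

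## 1 Introduction

Consider a clinician who treats many patients for the same disease. The available treatments are always the same, but the goals of treatment vary with static attributes such as age and weight. An observer may want to imitate the clinician. The observer may also want to know the goals themselves, in order to audit them or to plan with a new drug. Imitation does not answer this second question, because very different rewards can induce the same policy [Ng and Russell, 2000].

Korsunsky et al. [2019] formalized this setting as contextual inverse reinforcement learning (COIRL). For linear mappings from contexts to rewards, they bound the number of demonstrations needed to act near-optimally. For nonlinear mappings, which they consider more realistic, they train a neural network without a guarantee. They hope to interpret the learned mapping, while noting that it need not be the true one. Later work sharpens the guarantees on the quality of decisions [Fatemi et al., 2026; Gupta et al., 2026]. We ask whether the true nonlinear mapping can be recovered.

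The main positive results on reward recovery give the observer more information. Amin et al. [2017] let the observer design the tasks. Cao et al. [2021] and Rolland et al. [2022] use several environments and entropy-regularized experts, whose action probabilities reveal numerical advantages. The finite-sample results of Schlaginhaufen and Kamgarpour [2026] and Tran et al. [2026] also concern regularized experts. Even such experts do not reveal their discount factor [Magnac and Thesmar, 2002] without exclusion or parametric restrictions [Abbring and Daljord, 2020; Komarova et al., 2018]. Batra [2026] determines what optimal actions reveal about the dynamics when the rewards are known.

We use one environment and observe only which actions are optimal. All numerical information must therefore come from the surfaces in context space on which the expert changes its mind. It is classical that such a surface determines a linear index up to scale [Manski, 1985]. For tanh networks, the uniqueness theorems of Sussmann [1992], Fefferman [1994] and Vlačić and Bölcskei [2021] start from the *values* of the network. Extraction from labels alone has been studied for ReLU networks, where piecewise linearity is essential [Carlini et al., 2025].

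We prove that a piece of the zero set determines a generic tanh network of any depth (Theorem 1). From this we obtain identification of the reward (Theorem 2) and a nearly optimal estimation rate (Theorem 3). We then treat an unknown discount factor (Theorem 4) and unknown dynamics (Theorem 5).

## 2 Problem formulation and notation

**Contextual MDPs.** There are $S\ge2$ states and $A\ge2$ actions. We write $i,j$ for state-action pairs, $s(i)$ for the state of $i$, and $P_i$ for its row of transition probabilities. The discount factor is $\gamma\in(0,1)$. Contexts lie in a connected open set $\mathcal C\subset\mathbb R^m$ with $m\ge2$, such as the interior of a simplex. Only the reward $r(c)\in\mathbb R^{SA}$ depends on the context.

A policy $\pi$ is a set containing one pair $\pi(s)$ for each state. Let $B$ be the matrix with rows $B_i=e_{s(i)}^\top-\gamma P_i$, and let $B_\pi,r_\pi$ be the restrictions to $\pi$. Define
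$$M_\pi=B_\pi^{-1},\qquad V^\pi(c)=M_\pi r_\pi(c),\qquad g_i^\pi(c)=B_iV^\pi(c)-r_i(c).$$
We call $g_i^\pi$ a *gap*. The policy $\pi$ is optimal from every state if and only if all its gaps are nonnegative. In that case the pairs with zero gap form the set $O(c)$ of optimal pairs.

**Networks.** A *network of depth at most $L$* has neurons in layers $1,\dots,L$. Each neuron outputs $\tanh z$, where the preactivation $z$ is affine in $c$ and the outputs of earlier layers. The network's output is affine in $c$ and all neuron outputs. Let $\mathcal N_L$ be the vector space of scalar functions obtained in this way, with arbitrary widths and weights. Logistic activations give the same space.

A *perceptron of depth $L\ge1$* is the special case
$$y^0=c,\qquad z^h=W_hy^{h-1}+b_h,\qquad y^h=\tanh z^h,\qquad\text{output }W_{L+1}y^L+b_{L+1}.$$
Throughout, perceptrons have hidden widths at least 3.

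**The expert.** We consider two models of the true reward $r^*$.

- In the *feature model* of Korsunsky et al., $r^*_{(s,a)}(c)=f^*(c)^\top\phi(s)$, where $f^*$ is a perceptron with $k\ge2$ outputs. The matrix $\Phi$ with rows $\phi(s)^\top$ is known. We assume that $[\mathbf 1,\Phi]$ has full column rank, which is necessary for identification. We delete the zeros of $f^*$ from $\mathcal C$.
- In the *tabular model*, $r^*$ is itself a perceptron with $SA$ outputs.

*Generic* means for Lebesgue almost every $P$ and almost every choice of the true weights, including biases. Competing models are never assumed generic.

**Observed behavior.** Unprimed gaps and optimal sets refer to the expert. A pair is *used* if it lies in $O(c)$ for some $c\in\mathcal C$. The *boundary* $\Gamma_s$ is the set of contexts with two or more optimal actions at $s$, and $\Gamma=\bigcup_s\Gamma_s$.

A competing model with optimal sets $O'$ is *compatible* if $O(c)\subset O'(c)$ for almost every $c$. It is *equivalent* if equality holds almost everywhere.

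A model with a $C^1$ reward is *regular* if, for every $c$ and every $\pi\subset O(c)$, the gradients $\nabla g_j^\pi(c)$, $j\in O(c)\setminus\pi$, are linearly independent. Both expert models are generically regular (Lemma 1).

## 3 Methods

We first show what a single decision boundary reveals, and then combine boundaries to recover the reward. The kernel and discount factor are known until Section 3.3. All proofs are in the appendices.

### 3.1 Identification of nonlinear mappings

**Theorem 1.** *For almost every scalar perceptron $g$ of depth $L$ on $\mathbb R^m$, the following holds. If $F\in\mathcal N_L$ vanishes on a nonempty relatively open subset of $\{g=0\}$, then $F=\lambda g$ on $\mathbb R^m$ for a constant $\lambda$.*

The proof applies the transcendence theorem of Ax [1971] one layer at a time, as is done in the theory of exponential fields [Kirby, 2010]. This shows that, along the boundary, $g=0$ is the only new algebraic relation among the neurons. The problem then reduces to a single layer with independent inputs. There we compare complex poles, a technique used by Fefferman [1994].

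Each decision boundary of the expert is locally the zero set of a gap. Theorem 1 recovers that gap up to its own scale, and the MDP ties the scales together.

**Theorem 2.** *The following hold generically.*

*(a) In the feature model, suppose that the last hidden width is at least $k$ and that at least $S+k+1$ pairs are used. Then every nonzero compatible $f\in\mathcal N_L^k$ equals $\lambda f^*$ on all of $\mathbb R^m$, for a constant $\lambda>0$.*

*(b) In the tabular model, suppose that $\Gamma$ is nonempty and connected. Then every equivalent $r\in\mathcal N_L^{SA}$ satisfies $r_i=\lambda r_i^*+B_iu$ on all used pairs, for some $\lambda>0$ and $u\in\mathcal N_L^S$.*

The term $B_iu$ is potential shaping, which never changes behavior [Ng et al., 1999]. Part (a) has no such term, so the recovered reward gives optimal policies under any new dynamics.

### 3.2 Estimation from demonstrations

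Let contexts have a positive continuous density on $\mathcal C$. Let $\operatorname{err}(f)$ be the probability of a context at which the expert's policy is not optimal for $f$. Let $\mathcal H$ consist of the networks of one fixed architecture, of depth at most $L$ and any widths, with weights in a compact box.

A demonstration is a context, a state, and the expert's action there. We require that, given the context, every state has probability at least some $p_0>0$. For generic $P$, the second step of an expert trajectory qualifies.

**Theorem 3.** *In the setting of Theorem 2(a), for every compact $\mathcal K\subset\mathbb R^m$ there is a constant $K$ such that every nonzero $f\in\mathcal H$ satisfies*
$$\inf_{\alpha>0}\ \sup_{c\in\mathcal K}\|\alpha f(c)-f^*(c)\|\le K\operatorname{err}(f).$$
*Given $N\ge2$ independent demonstrations, with probability at least $1-\delta$ the left side is $O(\log(N/\delta)/N)$ for every nonzero $f\in\mathcal H$ that makes all demonstrated actions optimal.*

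The constants depend on the instance, $\mathcal H$ and $\mathcal K$. The set $\mathcal K$ need not meet $\mathcal C$. For generic $P$, the two surrogate losses of Korsunsky et al. vanish exactly when the demonstrated policies are optimal for $f$. Theorem 3 therefore applies to every nonzero $f\in\mathcal H$ with zero training loss.

### 3.3 Unknown discount factor and dynamics

Changing the action at one state changes the continuation values at the others. As a result, two boundaries bend where they cross. The cross-ratio of the four resulting normals depends on $P$ and $\gamma$, but not on the reward.

**Theorem 4.** *Fix $\gamma$. For almost every $P$, the following holds for every regular $C^1$ reward $r^*$. Suppose that $\Gamma_s\cap\Gamma_t\ne\emptyset$ for two different two-element sets $\{s,t\}$. Then every equivalent regular model $(P,\gamma',r')$ has $\gamma'=\gamma$.*

*For a generic perceptron expert, the same holds for every equivalent model with $r'\in\mathcal N_L^{SA}$.*

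Here an optimal expert reveals more than an entropy-regularized one. For the latter, the log-probabilities of the actions form a smooth reward that explains the behavior at every discount factor.

**Theorem 5.** *The following holds generically in either expert model. Suppose that every $\Gamma_s$ is connected, and that every pair $i$ is optimal somewhere on $\Gamma_t$ for each $t\ne s(i)$. Then a model $(P',\gamma',r')$ with $r'\in\mathcal N_L^{SA}$ is equivalent if and only if*
$$B'G=DB,\qquad r'=Dr^*+B'u$$
*for an invertible matrix $G$, a positive diagonal matrix $D$, and $u\in\mathcal N_L^S$.*

*Suppose also that both rewards have the feature form, that $A\ge4$, and that distinct states have distinct features. Then $f'=\lambda f^*$ for some $\lambda>0$.*

## 4 Examples

The following examples mark the limits of the theorems.

**One more layer destroys identification.** Let $g_1,\dots,g_J$ list all gaps $g_j^\pi$ with $j\notin\pi$, and set
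$$\Psi=\sum_{\sigma\in\{\pm1\}^J}\sigma_1\cdots\sigma_J\tanh\Big(b+\sum_p\sigma_pg_p\Big)\in\mathcal N_{L+1}.$$
Pairing terms gives $|\Psi|\le2^J\min_p|g_p|$. An iterated difference of $\tanh$ with nonzero steps is not identically zero, as the Fourier transform of $\tanh'$ shows. So $\Psi\not\equiv0$ for a suitable $b$. For small $\varepsilon$, the mapping $f^*+\varepsilon\Psi e_1$ preserves the sign of every gap and is not a multiple of $f^*$.

**The number of used pairs is sharp to within one.** Suppose that fewer than $S+k$ pairs are used, and that the unused ones are uniformly suboptimal. Fix a policy made of used pairs. Some $v\ne0$ in $\mathbb R^k$ annihilates its gaps at the fewer than $k$ other used pairs. Adding $\varepsilon v$ to $f^*$ acts as shaping on the used pairs, and changes no decision for small $\varepsilon$.

**The rate is optimal up to the logarithm.** Suppose that $\mathcal C$ and the density are bounded. The mapping $f^*+\varepsilon e_1$ is at distance of order $\varepsilon$ from the multiples of $f^*$. Zero is a regular value of every gap $g_j^\pi$ with $j\notin\pi$, so the two experts differ with probability $O(\varepsilon)$. Distinguishing them takes $\Omega(1/\varepsilon)$ demonstrations.

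**The activation matters.** A sufficiently wide ReLU or leaky ReLU network with two hidden layers can add a small bump inside a region where the optimal policy is unique. Theorem 2 thus fails for the activation used in the experiments of Korsunsky et al.

**The hypotheses of Theorem 5 can be met.** Let $\mathcal C$ be a disc, $k=3$, and $f^*(c)$ be $C^1$-close to $(1,c_1,c_2)$. Take $P_i=S^{-1}\mathbf 1^\top+\varepsilon x_i$ with $x_i\mathbf 1=0$. As $\varepsilon\to0$, the expert maximizes $x_i\Phi f^*(c)$ separately at each state. Choose the $x_i$ to cut the disc into $A$ equal-angle sectors, with a different rotation for each state and generic centers very near the origin. The hypotheses hold, and transversality preserves them under small perturbations.

## 5 Discussion

For generic tanh mappings, sufficiently varied optimal decisions determine the reward, and accurate imitation by a network of the right depth forces accurate recovery. This gives a basis for interpreting the learned mapping, as Korsunsky et al. proposed to do in the linear case.

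The results have three limitations. The constant in Theorem 3 is not explicit and may be very large, especially far from the data. We give no efficient algorithm for fitting the network. Finally, the rate assumes an exactly optimal expert. The identification results extend to any noisy expert whose most likely actions are the optimal ones, since that behavior determines $O(c)$.

## A Walls and corners

For $j\notin\pi$ and $t=s(j)$, let $\pi^j$ be $\pi$ with $\pi(t)$ replaced by $j$. Define
$$T^\pi_{it}=B_iM_\pi e_t=1_{\{s(i)=t\}}+\gamma(P_{\pi(s(i))}-P_i)M_\pi e_t,\qquad \kappa^\pi_{ij}=T^\pi_{it}/T^\pi_{jt}.$$
The vector $M_\pi e_t$ counts discounted visits to $t$, so it is largest at $t$. Hence $T^\pi_{it}>0$ when $s(i)=t$. This vector is also nonconstant, since $B_\pi$ maps constant vectors to constant vectors. So for generic $P$ we have $\kappa^\pi_{ij}\ne0$ for all distinct $i,j\notin\pi$.

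The vector $B_\pi(V^{\pi^j}-V^\pi)$ is supported on $t$, and $g_j^{\pi^j}=0$. This gives the usual pivot formulas
$$V^{\pi^j}=V^\pi-\frac{g_j^\pi}{T^\pi_{jt}}M_\pi e_t,\qquad g_i^{\pi^j}=g_i^\pi-\kappa^\pi_{ij}g_j^\pi.\tag{1}$$
In the feature model,
$$g_j^\pi=\ell_j^\pi f^*,\qquad \ell_j^\pi=\gamma(P_{\pi(s(j))}-P_j)M_\pi\Phi.\tag{2}$$
We have $M_\pi\mathbf 1\propto\mathbf 1$, and $[\mathbf 1,\Phi]$ has full column rank. Hence, for $j\notin\pi$, the affine map $P_j\mapsto\ell_j^\pi$ has rank $k$ on the simplex.

**Lemma 1.** *Generically, both expert models are regular, $\mathcal C$ is connected, and the conclusion of Theorem 1 holds for every $g_j^\pi$ with $j\notin\pi$.*

*Proof.* Fix $\pi$. In the tabular model its gaps at pairs outside $\pi$ are independent linear functionals of the output. In the feature model, any $k$ of them are independent for generic $P$, by (2). Thus fewer than $k$ of them vanish wherever $f^*\ne0$.

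The output bias translates an independent family of gaps by an arbitrary vector. By Sard's theorem, zero is generically a regular value of each such family, which gives regularity. Likewise, the zeros of $f^*$ form a closed submanifold of codimension $k\ge2$, or are absent. Deleting them leaves $\mathcal C$ connected.

Finally, each gap is a scalar perceptron whose output layer is a surjective linear image of the true output layer. So Theorem 1, proved independently in Appendix B, applies to it. ∎

Now consider any regular expert. Call $(\pi,j)$ a *wall at $c$* if $j\notin\pi$ and $\pi\cup\{j\}\subset O(c)$. Call $(\pi,i,j)$ a *corner at $c$* if $(\pi,i)$ and $(\pi,j)$ are distinct walls at $c$. Then $(\pi^j,i)$ and $(\pi^i,j)$ are walls at $c$ too. We use three facts.

**(W1)** By continuity, $O(c')\subset O(c)$ for $c'$ near $c$. By regularity, the gaps at $O(c)\setminus\pi$ take all sufficiently small values near $c$. So for each $\pi\subset O(c)$, open sets on which $O=\pi$ accumulate at $c$. For each wall at $c$, so do points with $O=\pi\cup\{j\}$. Near such a point, $O$ equals $\pi$, $\pi\cup\{j\}$ or $\pi^j$ according as $g_j^\pi$ is positive, zero or negative.

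**(W2)** The graph whose vertices are the policies optimal at some context, and whose edges are the walls, is connected. Indeed, the policies optimal at $c$ lie in one component. That component is locally constant in $c$, and $\mathcal C$ is connected.

**(W3)** For a compatible model with continuous reward, (W1) gives $O\subset O'$ everywhere. So for each wall, $g_j'^\pi$ vanishes on the pieces of $\{g_j^\pi=0\}$ described in (W1). If the expert is a generic perceptron and $r'\in\mathcal N_L^{SA}$, Theorem 1 gives
$$g_j'^\pi=\lambda_j^\pi g_j^\pi.\tag{3}$$
Evaluating where $O=\pi$ shows that $\lambda_j^\pi\ge0$, with strict inequality for an equivalent model.

## B Proof of Theorem 1

We prove the theorem for a larger space, which is needed in Appendix D. Let $\mathcal F_L$ consist of the finite sums
$$F=Q_0+\sum_p\Big(\alpha_p\tanh z_p+\sum_{e\ge1}Q_{p,e}\tanh^{(e)}(z_p)\Big).\tag{4}$$
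Here the $z_p$ are the layer-$L$ preactivations of some network, and the $\alpha_p$ are constants. The $Q$'s are polynomials in $c$ and the outputs of layers below $L$. This vector space contains $\mathcal N_L$. Since $\tanh'=1-\tanh^2$, it also contains all derivatives, of any order, of a network's output with respect to its weights.

**Lemma 2 [Ax, 1971, Theorem 3].** *Let $x_1,\dots,x_\nu$ be analytic functions on a connected open subset of a Euclidean space, linearly independent over $\mathbb Q$ modulo constants. Then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(x_1,\dots,x_\nu,e^{x_1},\dots,e^{x_\nu})\ge\nu+\rho,$$
*where $\rho$ is the generic rank of their Jacobian.*

The next lemma treats one layer with independent inputs.

**Lemma 3.** *Let $\nu\ge n\ge3$, and let the reals $a_1,\dots,a_n,\theta$ be linearly independent over $\mathbb Q$. Put*
$$\hat g(\zeta)=\sum_{l\le n}a_l\tanh\zeta_l-\theta,\qquad Y=\{\zeta\in\mathbb C^\nu:\text{all terms are finite and }\hat g(\zeta)=0\}.$$
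*Let $G$ be a constant plus a finite linear combination of functions $\tanh^{(e)}(v\cdot\zeta+\beta)$, with $e\ge0$, $v\in\mathbb Q^\nu\setminus\{0\}$ and $\beta\in\mathbb C$. If these terms are finite and $G=0$ on a nonempty open subset of $Y$, then $G$ is a constant multiple of $\hat g$.*

*Proof.* The set $Y$ is a smooth hypersurface. It is the product of $\mathbb C^{\nu-n}$ with a covering of the connected set
$$\{y\in\mathbb C^n:a\cdot y=\theta,\ y_l\ne\pm1\text{ for all }l\},$$
whose fibers are the orbits of $(\pi\sqrt{-1}\,\mathbb Z)^n$. Since $n\ge3$, the $2n$ deleted hyperplanes are distinct. A small loop around $\{y_l=1\}$ changes $\zeta_l$ by $\pm\pi\sqrt{-1}$ and returns the other coordinates to their starting values. Thus $Y$ is connected, and $G$ vanishes on all of $Y$ as a meromorphic function.

Group the terms by direction:
$$G=\text{const}+\sum_vh_v(v\cdot\zeta),$$
with pairwise nonparallel $v$. Each $h_v$ has an imaginary period and is bounded as the real part tends to $\pm\infty$. By Liouville's theorem it is constant unless it has a pole. Suppose that $h_v$ has a pole at $x_0$ and that $v$ is parallel to none of $e_1,\dots,e_n$.

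*The function $v\cdot\zeta$ takes the value $x_0$ on $Y$.* This is clear if $v_l\ne0$ for some $l>n$. Otherwise we may assume $v_1v_2\ne0$. Set $\zeta_1=(t+x)/v_1$, $\zeta_2=-t/v_2$, and $\zeta_l=0$ for $l\ge4$. As $t\to+\infty$, the value of $\tanh\zeta_3$ required by $\hat g=0$ converges, locally uniformly in $x\in\mathbb C$, to a number $(\theta\pm a_1\pm a_2)/a_3\ne\pm1$. On any fixed disc we can therefore choose $\zeta_3$ holomorphic in $x$ and converging to a fixed constant. Then $v\cdot\zeta$ converges to $x$ plus a constant, and Hurwitz's theorem gives the claim.

*The pole cannot cancel.* The set $Z=Y\cap\{v\cdot\zeta=x_0\}$ is nonempty and has dimension $\nu-2$. At each of its points some other $h_{v'}(v'\cdot\zeta)$ has a pole, since otherwise $G$ would be unbounded nearby on $Y$. So $Z$ is locally covered by finitely many affine subspaces
$$E=\{v\cdot\zeta=x_0,\ v'\cdot\zeta=x'\}$$
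of dimension $\nu-2$, and it contains an open piece of one of them.

Since $n\ge3$, some $\zeta_l$ with $l\le n$ is nonconstant on this $E$. Take a complex line in $E$ through that piece, with a rational direction $q$ such that $q_l\ne0$. Then $\hat g$ vanishes identically on the line. But at a pole of $\tanh\zeta_l$, its residue is a nonempty sum of numbers $a_{l'}/q_{l'}$. This is nonzero by rational independence, a contradiction.

It follows that $G=\text{const}+\sum_{l\le n}h_l(\zeta_l)$. On $Y$, the form $dG$ is proportional to $d\hat g$. So the ratios $h_l'(\zeta_l)/(a_l\tanh'\zeta_l)$ agree for all $l\le n$. Any two coordinates vary independently on $Y$, so these ratios equal one constant $\lambda$. Thus $G-\lambda\hat g$ is constant, and it vanishes on $Y$. ∎

**Step 1: generic weights.** Write $g=\sum_{l\le n}a_ly_l^L-\theta$. Almost all weights satisfy the following conditions.

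1. The numbers $a_1,\dots,a_n,\theta$ are independent over $\mathbb Q$, and so are the rows of each $W_h$.
2. Zero is a regular value of $g$.
3. No nontrivial rational combination $\psi$ of the entries of $c,z^1,\dots,z^L$ is constant on a nonempty open subset of $\{g=0\}$.

The first is immediate, and the second is Sard's theorem. For the third, it suffices to treat one of the countably many combinations.

For almost all hidden weights, $c\mapsto y^L$ has rank at least 2 on a dense open set. Indeed, a Jacobian minor is analytic in the weights and $c$, and is nonzero when the first two coordinates pass through the layers unmixed. In particular, every vector $y^h$ is nonconstant.

The function $\psi$ is also generically nonconstant. This is clear if it involves only $c$. Otherwise, take a preactivation in the highest layer that it involves. The incoming weights of that neuron which make $\psi$ constant lie in a proper affine subspace.

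Hence, for almost every $a$, the analytic form $dg\wedge d\psi$ is not identically zero. Its zero set is null and does not depend on $\theta$. By the coarea formula, for almost every $\theta$ this set meets $\{g=0\}$ in $(m-1)$-dimensional measure zero. But it contains every open piece of $\{g=0\}$ on which $\psi$ is constant. This proves condition 3.

**Step 2: independence along the boundary.** Let $F\in\mathcal F_L$ vanish on a connected coordinate patch $X$ of $\{g=0\}$. For $0\le h\le L$, let $\Lambda_h$ be the additive group generated by $c_1,\dots,c_m$ and the preactivations of both networks in layers at most $h$. We regard these as functions on $\mathbb R^m$ modulo constants. The group is free of finite rank. Choose a vector of functions $u^h$ representing a basis, with $u^0=c$.

Every neuron output in a layer at most $h$ is a rational function of $e^{u^h}$. Consequently, $u^h$ and, for $h<L$, $u^{h+1}$ are rational functions of $(c,e^{u^h})$. Their denominators do not vanish on $\mathbb R^m$.

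We claim that for every $h$ the entries of
$$\mathbf z_h=(u^h,z^{h+1},\dots,z^L)$$
are independent over $\mathbb Q$ modulo constants *on $X$*. Here and below, $z^e$ and $y^e$ belong to the true network. The case $h=0$ is condition 3.

Assume the claim for $h$, and let $\nu_h$ be the length of $\mathbf z_h$. The entries span the coordinates $c$ modulo constants, so their Jacobian on $X$ has rank $m-1$. All entries of $\mathbf z_h$ and their exponentials are algebraic over $\mathbb C(c,e^{u^h},y^{h+1},\dots,y^L)$. Lemma 2 gives, on $X$,
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(c,e^{u^h},y^{h+1},\dots,y^L)\ge\nu_h+m-1.\tag{5}$$
There are $\nu_h+m$ generators. If $h<L$, the equation $g=0$ makes $y^L_n$ redundant, so the other generators are algebraically independent on $X$.

Now suppose that $q\cdot u^{h+1}+\sum_{e\ge h+2}q_e\cdot z^e$ is constant on $X$, with rational coefficients. This is a rational relation among $c,e^{u^h},y^{h+1},\dots,y^{L-1}$, so it is a formal identity. The coefficient of $y^{e-1}$ gives $q_e^\top W_e=0$, and hence $q_e=0$. Then $q\cdot u^{h+1}$ is constant on all of $\mathbb R^m$, so $q=0$. By induction, the claim and (5) hold for all $h\le L$.

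**Step 3: reduction to one layer.** Put $u=u^{L-1}$. By the claim, $(u,z^L)$ extends to a basis $(u,\zeta)$ of $\Lambda_L\otimes\mathbb Q$, with $\zeta_l=z^L_l$ for $l\le n$. In (4), each $Q$ is a function of $(c,u)$. Each $z_p$ equals $v_p\cdot\zeta+\beta_p(u)$, with $v_p$ rational and $\beta_p$ affine.

Treat $c,u,\zeta$ as independent complex variables in these expressions. This defines meromorphic functions $\hat F(c,u,\zeta)$ and $\hat g(\zeta)$. For a common denominator $\tau$, they are rational in $(c,e^{u/\tau},e^{\zeta/\tau})$.

Consider the Zariski closure of the image of $X$ in these coordinates. It is irreducible, and by (5) with $h=L$ it has codimension at most one. It is not contained in the poles of any neuron, and both rational functions vanish on it. It is therefore a hypersurface. Taking logarithms near a general point shows that $\hat F=0$ on a set $U\times Y'$. Here $U$ is a nonempty open set of values of $(c,u)$, the set $Y'$ is nonempty and open in $Y$, and all terms are finite there.

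For each $(c,u)\in U$, Lemma 3 gives $\hat F(c,u,\cdot)=\lambda(c,u)\hat g$. Choose a real vector $\xi$ with nonzero entries that is orthogonal to no nonzero $v_p$. Set $\zeta=t\xi$ and subtract the limits as $t\to\pm\infty$. Terms with $v_p=0$ cancel, and the remaining derivatives of $\tanh$ tend to zero. We get
$$\sum_{p:\,v_p\ne0}\alpha_p\operatorname{sign}(v_p\cdot\xi)=\lambda(c,u)\sum_{l\le n}a_l\operatorname{sign}\xi_l.$$
The last sum is nonzero, so $\lambda$ is constant. Thus $\hat F=\lambda\hat g$ identically. Substituting the functions $u(c)$ and $\zeta(c)$ gives $F=\lambda g$. ∎

## C Proof of Theorem 2

**(a)** Explore the connected graph of (W2) from any policy, recording a wall whenever it introduces a pair not seen before. At least $S+k+1$ pairs are used, so we obtain walls $(\pi_p,j_p)$, $1\le p\le k+1$. The pair $j_p$ occurs neither in $\pi_p$ nor in an earlier recorded wall.

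Put $\ell_p=\ell^{\pi_p}_{j_p}$. The row $P_{j_p}$ does not affect $\ell_1,\dots,\ell_{p-1}$, and it moves $\ell_p$ with rank $k$. So for generic $P$, any $k$ of the $\ell_p$ are independent. This holds simultaneously for the finitely many possible sequences of walls. In particular, $\ell_{k+1}=\sum_{p\le k}\beta_p\ell_p$ with every $\beta_p\ne0$.

The last-layer neurons are generically linearly independent functions. Indeed, failure is an analytic condition on the weights. It does not occur when their preactivations are distinct shifts of one nonconstant function, because distinct real shifts of $\tanh$ have distinct poles. Since the last width is at least $k$, the components of $f^*$ are generically independent too.

We now prove the following statement.

> **(∗)** If $E\in\mathcal F_L^k$ and each $\ell_pE$ vanishes on a nonempty open piece of $\{\ell_pf^*=0\}$, then $E$ is a constant multiple of $f^*$.

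By Appendix B, $\ell_pE=\lambda_p\ell_pf^*$. Hence
$$\sum_{p\le k}\beta_p(\lambda_p-\lambda_{k+1})\,\ell_pf^*=0.$$
The functions $\ell_1f^*,\dots,\ell_kf^*$ are independent, so all $\lambda_p$ agree. This proves (∗). By (W3), it applies to any compatible $f$, with a nonnegative multiple. The multiple is positive if $f\ne0$.

**(b)** At a corner, (1) and (3) give
$$\lambda_i^{\pi^j}(g_i^\pi-\kappa^\pi_{ij}g_j^\pi)=\lambda_i^\pi g_i^\pi-\kappa^\pi_{ij}\lambda_j^\pi g_j^\pi.$$
The two gaps are independent and $\kappa^\pi_{ij}\ne0$, so $\lambda_i^{\pi^j}=\lambda_i^\pi=\lambda_j^\pi$. By (1), a wall and its reverse also have the same multiplier. Thus all walls at a point of $\Gamma$ share one multiplier. It is locally constant on $\Gamma$ by (W1), so it is a constant $\lambda>0$.

For the reward $r-\lambda r^*$, every wall has identically zero gap. By (1) and (W2), all policies that are optimal for the expert at some context have the same value function $u$ under this reward. Their Bellman equations give $r_i-\lambda r_i^*=B_iu$ for every used $i$. ∎

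## D Proof of Theorem 3

We use two standard facts [van den Dries and Miller, 1996]. First, bounded sets defined by inequalities and quantifiers from functions analytic near compact boxes are subanalytic. Second, every point in the closure of such a set is the value at $0$ of an analytic arc that lies in the set for small $t>0$.

For each wall in Appendix C(a), choose a point with $O=\pi_p\cup\{j_p\}$ and a small closed ball around it. We require that the doubled ball lies in $\mathcal C$, that the sign description in (W1) holds there, and that $\nabla(\ell_pf^*)\ne0$ there. Let $X_p$ be the zero set of $\ell_pf^*$ in the smaller ball. Enlarge $\mathcal K$ to a closed ball containing all the doubled balls.

Fix $c_0$ with $f_1^*(c_0)\ne0$. For weights $w$, define
$$\lambda_w=\frac{f_{w,1}(c_0)}{f_1^*(c_0)},\qquad E_w=f_w-\lambda_wf^*,$$
$$U(w)=\|E_w\|_{C^1(\mathcal K)},\qquad Z(w)=\max_p\max_{X_p}|\ell_pE_w|.$$

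**Step 1: $U\le K_1Z$ for some constant $K_1$.** Suppose not. Then the bounded subanalytic set
$$\{(w,\varepsilon):0<\varepsilon\le1,\ Z(w)<\varepsilon U(w)\}$$
has a closure point with $\varepsilon=0$. So there is an analytic arc $w(t)$ along which $U>0$ and $Z/U\to0$ as $t\downarrow0$.

Expand $E_{w(t)}=t^e(E+O(t))$ in $C^1(\mathcal K)$, where $E\not\equiv0$ is the first nonzero Taylor coefficient. It is a linear combination of $f^*$ and weight derivatives of $f_w$, so $E\in\mathcal F_L^k$. Since $Z/U\to0$, each $\ell_pE$ vanishes on $X_p$. By (∗), $E$ is a multiple of $f^*$. But $E_1(c_0)=0$, so $E\equiv0$, a contradiction.

**Step 2: a displaced wall causes errors.** Drop the subscript $w$, and suppose $U>0$. By Step 1, $|\ell_pE(x)|\ge U/K_1$ for some $p$ and $x\in X_p$. The derivative of $E$ is bounded by $U$. So on a ball around $x$ whose radius is independent of $w$, the function $\ell_pE$ has constant sign and modulus at least $U/(2K_1)$.

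Consider the part of this ball where $\ell_pf^*$ has the opposite sign to $\ell_pE$ and $|\lambda\ell_pf^*|<U/(2K_1)$. There $\ell_pf$ and $\ell_pf^*$ have opposite signs. By (W1) and (1), the expert's policy is then not optimal for $f$.

On the doubled balls, the density is bounded below, and the gradient of $\ell_pf^*$ is bounded above and away from zero. The part just described therefore contains a one-sided slab along the wall, and
$$\operatorname{err}(f)\ge K_2^{-1}\min\{1,U/|\lambda|\}.$$

Thus, if $f\ne0$ and $\operatorname{err}(f)<1/K_2$, then $\lambda\ne0$ and
$$\sup_{\mathcal K}\|f/\lambda-f^*\|\le K_2\operatorname{err}(f).$$
This also holds when $U=0$.

If $\operatorname{err}(f)$ is small enough, it follows that $\ell_1f/\lambda>0$ on a fixed open set where the expert plays $\pi_1$. A negative $\lambda$ would make that whole set erroneous. Hence $\lambda>0$ whenever $\operatorname{err}(f)$ is below a fixed threshold. Above the threshold, let $\alpha\to0$ and enlarge $K$.

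**Step 3: sampling.** The sets $\{(c,i):i\text{ is not optimal for }f_w(c)\}$ form a family definable in the real exponential field. Such a family has finite VC dimension [Wilkie, 1996; Laskowski, 1992]. With probability at least $1-\delta$, every member that misses the sample has probability $O(\log(N/\delta)/N)$ [Blumer et al., 1989]. That probability is at least $p_0\operatorname{err}(f_w)$, because a suboptimal policy contains a suboptimal pair. ∎

## E Proof of Theorem 4

Let $(\pi,i,j)$ be a corner at $c$, with $s=s(i)\ne t=s(j)$. Put $x=\nabla g_i^\pi(c)$ and $y=\nabla g_j^\pi(c)$. By (1), its four walls have normals
$$x,\qquad y,\qquad x-\kappa_{ij}y,\qquad y-\kappa_{ji}x.$$
By (W3) and continuity, the gradients of the competitor's gaps are parallel to these. Write the first two as $\alpha x$ and $\beta y$. We have $\alpha\beta\ne0$, either by regularity of the competitor or by (3). The other two walls give $\kappa'_{ij}\beta=\alpha\kappa_{ij}$ and $\kappa'_{ji}\alpha=\beta\kappa_{ji}$. Hence the quantity
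$$\chi(\gamma)=\kappa_{ij}\kappa_{ji}=\frac{T_{js}}{T_{jt}}\cdot\frac{\gamma\,pM_\pi e_t}{1+\gamma\,pM_\pi e_s},\qquad p=P_{\pi(s)}-P_i,\tag{6}$$
satisfies $\chi(\gamma')=\chi(\gamma)$.

For generic $P$, $\chi$ is a rational function of the discount factor that vanishes at $0$ but not at $\gamma$. So a first corner $(\pi_1,i_1,j_1)$ leaves finitely many candidates for $\gamma'$.

By hypothesis, there is a second corner $(\pi,i,j)$ with $s\notin\{s(i_1),s(j_1)\}$. Exchanging the roles of $i$ and $\pi(s)$ if necessary, we may assume $i\notin\pi_1$. The candidates then do not depend on $P_i$. Fix all other rows generically, and fix a candidate $\gamma'\ne\gamma$.

Suppose that $\chi(\gamma')=\chi(\gamma)$ at the second corner for a set of rows $P_i$ of positive measure. Then the two expressions (6) agree as rational functions on $\{p:p\mathbf 1=0\}$. Their first-order terms at $p=0$ show that their numerators, including the constant factors, are the same nonzero linear form. So their denominators agree, which means
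$$\gamma M_\pi e_s-\gamma'M'_\pi e_s\in\mathbb R\mathbf 1.$$
Multiply by $B_\pi B'_\pi$. These two matrices commute and preserve $\mathbb R\mathbf 1$, so
$$(\gamma B'_\pi-\gamma'B_\pi)e_s=(\gamma-\gamma')e_s\in\mathbb R\mathbf 1,$$
which is false. Thus almost every $P_i$ excludes all wrong candidates. The exceptional sets are semialgebraic and there are finitely many possible pairs of corners, so Fubini's theorem finishes the proof. ∎

## F Proof of Theorem 5

Suppose the stated relations hold, and let $V^*$ be the expert's optimal value. Then
$$B'(GV^*+u)-r'=D(BV^*-r^*).$$
This vector is nonnegative and has a zero at every state. So $GV^*+u$ solves the competitor's Bellman equation, and $O'=O$.

For the converse we count the possible jumps across walls, as in the Maxwell correspondence for polyhedral subdivisions [Aurenhammer, 1987].

**Step 1: the space of jumps.** Consider families $F^\pi\in\mathcal N_L$, indexed by the policies in (W2), such that at every wall
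$$F^{\pi^j}-F^\pi=\omega_j^\pi g_j^\pi$$
for a scalar $\omega_j^\pi$. Reverse a wall, or compare the two routes around a corner, and use (1). This gives
$$\begin{aligned}
\omega_j^\pi&=\kappa^\pi_{lj}\,\omega_l^{\pi^j}&&\text{at a wall, where }l=\pi(s(j)),\\
\omega_i^{\pi^j}&=\omega_i^\pi-\kappa^\pi_{ji}\,\omega_j^{\pi^i}&&\text{at a corner with }s(i)\ne s(j),\\
\omega_j^\pi&=\kappa^\pi_{ij}\,\omega_i^\pi&&\text{at a corner with }s(i)=s(j).
\end{aligned}$$

Keep the list of walls and corners fixed, and evaluate the coefficients of this linear system at the uniform kernel $P^0$. There $\kappa_{ij}=1_{\{s(i)=s(j)\}}$. The system then says that $\omega$ is the same on all walls for state $s$ at any one point of $\Gamma_s$. Since $\Gamma_s$ is connected, it is the same on all walls for $s$. So the solution space at $P^0$ has dimension at most $S$.

The coefficients are rational in $P$, and there are finitely many possible lists. Hence the same bound holds for generic $P$. In the same way, for generic $P$ and any policies $\pi_t$, the vectors $M_{\pi_t}e_t$, $t=1,\dots,S$, form a basis, because they do at $P^0$.

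By (1), the family $y^\top V^\pi$ has jumps $-y^\top M_\pi e_{s(j)}/T^\pi_{j,s(j)}$. Every state has a wall, so these all vanish only if $y=0$. Such families therefore realize the whole solution space. By (W2), every family has the form $y^\top V^\pi$ plus a function independent of $\pi$.

**Step 2: the competitor.** By (1) and (3), each coordinate of $V'^\pi$ is such a family. So $V'^\pi=GV^\pi+u$ for a matrix $G$ and some $u\in\mathcal N_L^S$.

Fix $i$. For each $t\ne s(i)$, the hypothesis gives a wall $(\pi_t,j)$ with $s(j)=t$ and $i\in\pi_t$. The policies on both sides contain $i$, so $B_i'V'^\pi=r_i'$ does not jump there. Hence $B_i'G$ annihilates the $S-1$ independent vectors $M_{\pi_t}e_t$. So does $B_i\ne0$. Thus $B_i'G=D_iB_i$ for a scalar $D_i$.

It follows that
$$g_i'^\pi-D_ig_i^\pi=B_i'u-r_i'+D_ir_i^*.$$
The right side is independent of $\pi$, and the left side is zero when $i\in\pi$. This gives the formula for $r'$. At a context with $O=O'=\pi$ and $i\notin\pi$, both gaps are positive, so $D_i>0$. Finally, $DB$ has rank $S$, so $G$ is invertible.

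**Step 3: feature rewards.** Put $R=\Phi f^*$, $R'=\Phi f'$, $\tilde u=G^{-1}u$ and $v=G^{-1}\mathbf 1/(1-\gamma')$. From $B'\mathbf 1=(1-\gamma')\mathbf 1$ we get $B_iv=1/D_i$. So, with $s=s(i)$,
$$R'(s)\,B_iv=R(s)+B_i\tilde u.\tag{7}$$
Let $X_s$ have rows $P_{(s,a)}-P_{(s,1)}$ for $a=2,3,4$, viewed as a linear map on $\mathbb R^S/\mathbb R\mathbf 1$. Subtracting instances of (7) gives
$$X_s(\tilde u-R'(s)v)=0.$$

For generic $P$, any $S-1$ of the maps $X_s$ have trivial common kernel. Moreover, there is no two-dimensional subspace on which every $X_s$ has a kernel. Indeed, for a fixed subspace this condition has codimension $2S$, while the subspaces, if any exist, form a family of dimension $2(S-3)$.

Suppose that $v$ is nonconstant. Take a context at which the entries of $R$ are distinct, which exists generically because the features are distinct. By the second property, $\tilde u=\alpha v+\beta\mathbf 1$ there. By the first, $X_sv\ne0$ for at least two states. At both of them $R'(s)=\alpha$, and (7) gives $R(s)=-(1-\gamma)\beta$. This is a contradiction.

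So $v$ is constant, and $D=\lambda I$ with $\lambda>0$. Then $X_s\tilde u=0$ for all $s$, so $\tilde u(c)\in\mathbb R\mathbf 1$ for every $c$. By (7), $\Phi(f'-\lambda f^*)\in\mathbb R\mathbf 1$. Since $[\mathbf 1,\Phi]$ has full column rank, $f'=\lambda f^*$. ∎
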